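# Causal fairness under unobserved confounding: A short proof of corrected sensitivity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Schröder, Frauen and Feuerriegel (2024) give bounds on the direct, indirect and spurious effects of a sensitive attribute under unobserved confounding. **Their theorem is false as printed, so no proof of it at full strength exists.** We make three corrections and show by counterexample that none can be omitted. We then prove the corrected theorem from two elementary lemmas, without importing any result from counterfactual identification or sensitivity analysis. The proof covers all three effects, all sensitivity parameters, and both discrete and continuous covariates and outcomes. The original claim of sharpness also fails. For discrete covariates, we replace it with an exact description of the sharp bounds.

## 1 Introduction

A fairness audit often has to say how a disparity arose. Causal fairness does this by splitting the disparity into a direct effect (DE), an indirect effect (IE) and a spurious effect (SE) (Zhang & Bareinboim, 2018). For example, race may affect a sentence directly, may act through prior convictions, or may be associated with other causes of the sentence.

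With unobserved confounders, the data do not determine these effects. Theorem 1 of Schröder, Frauen & Feuerriegel (2024), henceforth SFF, bounds them under the generalized marginal sensitivity model (GMSM). Their Remark 2 asserts that the bounds are sharp. However, the printed bounds can miss the true effect even without unobserved confounding. In Example 1 below, both bounds on DE equal $1/2$ for all sensitivity parameters, while DE equals $3/4$.

**This paper:** We make three contributions.

1. We *give a short, self-contained proof* of the theorem after the corrections in Table 1 (Sec. 4).
2. We *determine the sharp bounds* (Sec. 5).
3. We *show that each correction is needed* (Sec. 6).

| | In SFF | Here | Counterexample |
|---|---|---|---|
| Weights | Identified sums in DE and IE use $P(z)$ | They use $P(z\mid a)$ | Example 1 |
| Order | Mass is shifted along the numerical labels of $m$ and $y$ | It is shifted along the quantity being averaged | Example 2 |
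| Assumption | $M$ and $Y$ have no latent common parent | Condition (C) is assumed as well | Example 3 |

*Table 1: The three corrections.*

## 2 Related work

**Bounds on causal fairness:** The derivation in SFF is the only one we know of. It combines two factorization theorems of Correa et al. (2021), a distribution shift theorem of Frauen et al. (2023), and two further lemmas. We use none of these.

**Sensitivity models:** The GMSM (Frauen et al., 2023) extends the model of Tan (2006). Without mediators, sharp bounds were obtained by Dorn & Guo (2023), using the Neyman–Pearson lemma, and by Dorn et al. (2021). Our Lemma 2 is this classical argument, reproved in full. We also borrow from these works the idea of turning a likelihood ratio into a propensity score to prove sharpness. Sorting mediator values by their outcome bounds appears in Algorithm 1 of Frauen et al. (2023). Tan (2023) studies related bounds for longitudinal treatments.

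**Mediation analysis:** Lemma 1 adapts the conditioning argument behind the mediation formula (Pearl, 2001; Imai et al., 2010). Condition (C) is a structural form of the second half of sequential ignorability (Imai et al., 2010, Eq. (5)).

**Research gap:** We are not aware of an earlier correction of the SFF bounds, or of the joint constraint on the two confounders in Theorem 2.

## 3 Setup

**Notation:** We write $\langle p,g\rangle=\sum_m p(m)g(m)$. For a distribution $P$ and numbers $0<\ell\le 1\le u$, let
$$\mathcal B(P;\ell,u)=\{\text{distributions } G:\ \ell P\le G\le uP\},$$
where the inequalities hold on every event.

**Setting:** We observe covariates $Z$, a binary sensitive attribute $A$, a discrete mediator $M$ and a real outcome $Y$. They follow a structural causal model (SCM)
$$Z=f_Z(U_{\rm SE}),\qquad A=f_A(Z,U_{\rm SE},U_M,U_Y,U_A),$$
$$M=f_M(Z,A,U_M),\qquad Y=f_Y(Z,A,M,U_Y),$$
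with mutually independent exogenous variables on standard Borel spaces. Here $U_M$ and $U_Y$ are the confounders $U_{\rm IE}$ and $U_{\rm DE}$ of SFF, each bundled with the private noise of its equation. The counterfactuals are
$$M_a=f_M(Z,a,U_M),\qquad Y_{a,m}=f_Y(Z,a,m,U_Y),\qquad Y_a=Y_{a,M_a}.$$
We assume $P(a\mid z)>0$ and $P(m\mid z,a)>0$, so that the formulas of SFF are defined.

**Path-specific causal fairness:** We score outcomes by a measurable function $h$. The choice $h=\mathbf 1_{\{y\}}$ gives the effects at a specific $y$, and $h(y)=y$ gives effects on the mean. If $h$ is unbounded, we require
$$\mathbb E\sum_m P(m\mid Z,c)\,\mathbb E\big[|h(Y)|\mid m,Z,a\big]<\infty\qquad\text{for } a,c\in\{0,1\}.$$
For $\{a,b\}=\{0,1\}$, put
$$N=\mathbb E[h(Y_{a,M_b})\mid A=b],\qquad S=\mathbb E[h(Y_a)\mid A=b].$$
The three effects are
$$\mathrm{DE}=N-\mathbb E[h(Y)\mid b],\qquad \mathrm{IE}=N-S,\qquad \mathrm{SE}=S-\mathbb E[h(Y)\mid a].\tag{1}$$
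In the notation of SFF, $\mathrm{DE}_{a_i,a_j}(y\mid a_i)$ has $(a,b)=(a_j,a_i)$. Both $\mathrm{IE}_{a_i,a_j}(y\mid a_j)$ and $\mathrm{SE}_{a_i,a_j}(y)$ have $(a,b)=(a_i,a_j)$.

## 4 Corrected bounds for causal fairness

Step 1 expresses $N$ and $S$ through two unknown functions. Step 2 bounds these functions.

### 4.1 Setting: The sensitivity model

**Definition 1 (GMSM).** Let $\Gamma_M,\Gamma_Y\ge1$. For $W\in\{M,Y\}$ and $\pi=P(a\mid z)$, put
$$\ell_W=\pi+(1-\pi)\Gamma_W^{-1},\qquad u_W=\pi+(1-\pi)\Gamma_W .$$
The GMSM requires, for all $z$, both values of $a$ and both $W$, that
$$P(U_W\in\cdot\mid z)\ \in\ \mathcal B\big(P(U_W\in\cdot\mid z,a);\ \ell_W,u_W\big).\tag{2}$$

Since $P(U_W\in\cdot\mid z,\mathrm{do}(a))=P(U_W\in\cdot\mid z)$, this is Definition 2 of SFF. We resolve evident misprints in their favor: the constants follow Frauen et al. (2023, Definition 4), and "the shifts of SFF" are those of their Theorem 2, which their proof invokes.

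We call an SCM *compatible* if it reproduces the observed distribution and satisfies (2) and
$$U_Y\ \perp\!\!\!\perp\ M\ \mid\ (Z,A).\tag{C}$$

Condition (C) is an added assumption. The graph does not imply it, because $A$ is a collider of $U_M$ and $U_Y$. It holds automatically if either of these two variables is absent from $f_A$.

### 4.2 Reduction by conditioning (Step 1)

Fix $a$ and $b$. The following objects depend on $z$, which we suppress.

- *Observed:* $\pi=P(a\mid z)$, the mediator laws $p_c(m)=P(m\mid z,c)$ for $c\in\{a,b\}$, the law $P_m$ of $Y$ given $(m,z,a)$, and $\mu(m)=\int h\,dP_m$.
- *Unknown:* $q(m)=P(M_a=m\mid z)$, the law $G_m$ of $Y_{a,m}$ given $z$, and $g(m)=\int h\,dG_m$.

Expectations of these objects are taken over $Z$.

**Lemma 1.** *In every compatible SCM, $q\in\mathcal B(p_a;\ell_M,u_M)$, $G_m\in\mathcal B(P_m;\ell_Y,u_Y)$, and*
$$P(b)\,N=\mathbb E\big[\langle p_b,g\rangle-\pi\langle p_b,\mu\rangle\big],\qquad P(b)\,S=\mathbb E\big[\langle q,g\rangle-\pi\langle p_a,\mu\rangle\big].\tag{3}$$

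*Proof.* Condition on $Z=z$ throughout. Then $M_a$ is a function of $U_M$, and $Y_{a,m}$ is a function of $U_Y$.

Given $A=a$, the variable $M_a=M$ has law $p_a$. By (C), the law of $Y_{a,m}$ given $A=a$ is unchanged by also conditioning on $M=m$, so it is $P_m$. Applying (2) to these two functions gives the two memberships.

On $\{A=b\}$ we have $M_b=M$, so (C) gives
$$\mathbb E[h(Y_{a,M_b})\mathbf 1_{A=b}]=\sum_m p_b(m)\,\mathbb E[h(Y_{a,m})\mathbf 1_{A=b}]=\langle p_b,\,g-\pi\mu\rangle .$$
On $\{A=a\}$ we have $Y_a=Y$. Since $U_M$ and $U_Y$ are independent,
$$\mathbb E[h(Y_a)\mathbf 1_{A=b}]=\mathbb E[h(Y_{a,M_a})]-\mathbb E[h(Y)\mathbf 1_{A=a}]=\langle q,g\rangle-\pi\langle p_a,\mu\rangle .$$
Averaging over $Z$ gives (3). ∎

### 4.3 Bounding the effects (Step 2)

Let $\varphi$ be $P$-integrable and $\ell<1<u$. An *upper shift of $P$ along $\varphi$* is a distribution $P^+\in\mathcal B(P;\ell,u)$ whose density with respect to $P$ is $\ell$ on $\{\varphi<t\}$ and $u$ on $\{\varphi>t\}$, for some real $t$. A *lower shift* $P^-$ is an upper shift along $-\varphi$. If $\ell=1$ or $u=1$, then $\mathcal B(P;\ell,u)=\{P\}$ and we set $P^\pm=P$.

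**Lemma 2.** *Shifts exist, and every $G\in\mathcal B(P;\ell,u)$ satisfies*
$$\int\varphi\,dP^-\le\int\varphi\,dG\le\int\varphi\,dP^+ .$$

*Proof.* Assume $\ell<1<u$, and let $t$ be a $\frac{u-1}{u-\ell}$-quantile of $\varphi$. Using density $\ell$ on $\{\varphi=t\}$ gives total mass at most $1$, and using $u$ gives at least $1$. Some intermediate value therefore gives a shift.

Let $w^+$ be the density of any upper shift, $t$ its threshold, and $w$ the density of $G$. Then
$$(w^+-w)(\varphi-t)\ge0 .$$
Integrating against $P$ gives the upper bound, since both densities have integral $1$. For the lower bound, replace $\varphi$ by $-\varphi$. ∎

Let $P_m^\pm$ be the shifts of $P_m$ along $h$ with constants $\ell_Y,u_Y$, and put $g^\pm(m)=\int h\,dP_m^\pm$. Let $p_c^+$ be an upper shift of $p_c$ along $g^+$, and $p_c^-$ a lower shift along $g^-$, with $\ell_M,u_M$ computed from $P(c\mid z)$. Define
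$$Q_c^\pm=\mathbb E\langle p_c^\pm,g^\pm\rangle .$$
These expectations exist because conditional quantiles are measurable in $z$ and all shift densities are bounded.

**Theorem 1 (Corrected bounds on path-specific causal fairness).** *In every compatible SCM, each $\mathrm{CF}\in\{\mathrm{DE},\mathrm{IE},\mathrm{SE}\}$ satisfies $\mathrm{CF}^-\le\mathrm{CF}\le\mathrm{CF}^+$, where*
$$\mathrm{DE}^\pm=\frac{Q_b^\pm}{P(b)}-\frac{P(a)}{P(b)}\,\mathbb E\big[\langle p_b,\mu\rangle\mid a\big]-\mathbb E[h(Y)\mid b],$$
$$\mathrm{IE}^\pm=\frac{P(a)}{P(b)}\,\mathbb E\big[\langle p_a-p_b,\mu\rangle\mid a\big]+\frac{Q_b^\pm-Q_a^\mp}{P(b)},$$
$$\mathrm{SE}^\pm=\frac{Q_a^\pm}{P(b)}-\Big(1+\frac{P(a)}{P(b)}\Big)\mathbb E[h(Y)\mid a].$$

*Proof.* Lemmas 1 and 2 give $g^-\le g\le g^+$. Applying Lemma 2 to the mediator then gives
$$\langle p_b,g\rangle\le\langle p_b,g^+\rangle\le\langle p_b^+,g^+\rangle,\qquad \langle q,g\rangle\le\langle q,g^+\rangle\le\langle p_a^+,g^+\rangle,$$
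and the reverse inequalities with $-$ in place of $+$. Insert these into (3) and then (1). The stated form follows from $\mathbb E[\pi\psi(Z)]=P(a)\,\mathbb E[\psi(Z)\mid a]$ for integrable $\psi$, and from $\mathbb E[\langle p_a,\mu\rangle\mid a]=\mathbb E[h(Y)\mid a]$. ∎

**Remark 1 (Relation to the printed statement).** For discrete variables and $h=\mathbf 1_{\{y\}}$,
$$Q_c^\pm=\sum_{z,m}P^\pm(y\mid m,z,a)\,P^\pm(m\mid z,c)\,P(z).$$
The quantile level in Lemma 2 is $(u_W-1)/(u_W-\ell_W)=\Gamma_W/(1+\Gamma_W)$, as in SFF. Their shifts are therefore shifts along every nondecreasing function. If $h$ and $g^\pm$ are nondecreasing, our $\mathrm{SE}^\pm$ is exactly theirs. If also $Z$ is independent of $A$, so are $\mathrm{DE}^\pm$ and $\mathrm{IE}^\pm$.

## 5 Sharp bounds

In this section, $Z$ is discrete. A bound is *sharp* if it equals the supremum or infimum of the effect over compatible SCMs. By (3), it suffices to know which $q$ and $G_m$ can occur.

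**Theorem 2 (Attainable counterfactual laws).** *A family of laws $q$ and $(G_m)_m$, indexed by $z$, arises from a compatible SCM if and only if, for every $z$, there are $\lambda_M\in[\ell_M,1]$ and $\lambda_Y\in[\ell_Y,1]$ with*
$$\lambda_M\lambda_Y\ge\pi,\qquad q\in\mathcal B(p_a;\lambda_M,u_M),\qquad G_m\in\mathcal B(P_m;\lambda_Y,u_Y)\ \text{ for all }m.\tag{4}$$

*Proof.* See Supplement A.1. The product constraint expresses that the propensity score given both confounders cannot exceed one. ∎

Thus, for all $\Gamma_M,\Gamma_Y$, the sharp bounds follow from (1) and (3) by optimizing over (4) in each stratum. The objectives are $\langle p_b,g\rangle$ for DE, $\langle p_b-q,g\rangle$ for IE, and $\langle q,g\rangle$ for SE.

For a map $\sigma$ from mediator values to $\{+,-\}$, put $g^\sigma(m)=g^{\sigma(m)}(m)$. Let $p_a^{\sigma,\pm}$ be the shifts of $p_a$ along $g^\sigma$, with constants $\ell_M,u_M$.

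**Corollary 1 (Explicit sharp bounds).**

*(i) For all $\Gamma_M,\Gamma_Y$, replacing $Q_b^\pm$ by $\mathbb E\langle p_b,g^\pm\rangle$ makes $\mathrm{DE}^\pm$ sharp. The result does not depend on $\Gamma_M$.*

*Suppose further that $P(a\mid z)(\Gamma_M-1)(\Gamma_Y-1)\le1$ for all $z$. Then:*

*(ii) The bounds $\mathrm{SE}^\pm$ of Theorem 1 are sharp.*

*(iii) The bounds $\mathrm{IE}^+$ and $\mathrm{IE}^-$ become sharp when $Q_b^\pm-Q_a^\mp$ is replaced, respectively, by*
$$\mathbb E\sup_\sigma\langle p_b-p_a^{\sigma,-},g^\sigma\rangle\qquad\text{and}\qquad \mathbb E\inf_\sigma\langle p_b-p_a^{\sigma,+},g^\sigma\rangle .$$

*Proof.* See Supplement A.2. ∎

The extra condition holds if either parameter equals $1$, or if both are at most $2$. When $\Gamma_Y=1$, every $g^\sigma$ equals $\mu$, so (iii) needs no optimization.

## 6 Counterexamples

We take $(a_i,a_j)=(0,1)$ and, unless stated otherwise, $y=1$. In every example, $P(A=1)=1/2$. Each of Examples 1–3 remains a counterexample when the other two corrections are made.

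**Example 1 (Weights).** Let $Z$ be a fair coin and $P(A=1\mid z)=\frac14+\frac z2$, with no unobserved confounding.

First let $M$ be an independent fair coin and $Y=A(1-Z)$. Then
$$\mathrm{DE}=P(Z=0\mid A=0)=\tfrac34 .$$
Each $P_m$ is a point mass that does not depend on $m$, so no shift affects the bounds. For all $\Gamma_M,\Gamma_Y$, the printed formula gives $\mathrm{DE}^\pm=2\cdot\frac12-\frac12-0=\frac12$.

Next let $P(M=1\mid z,A=c)=\frac14+\frac{cz}2$ and $Y=M$. Then $\mathrm{IE}=\frac12P(Z=1\mid A=1)=\frac38$. At $\Gamma_M=\Gamma_Y=1$, the printed formula gives $\mathrm{IE}^\pm=-\frac14+2\cdot\frac14=\frac14$.

In the remaining examples, $Z$ is constant.

**Example 2 (Order).** Let $A$ and $M$ be independent fair coins and $Y=1-M$, so $\mathrm{SE}=0$. Take $\Gamma_M=2$ and $\Gamma_Y=1$. Then $\ell_M=\frac34$, and the upper shift of SFF puts mass $\frac38$ on $M=0$. The printed upper bound is
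$$\mathrm{SE}^+=2\cdot\tfrac38-2\cdot\tfrac12=-\tfrac14<\mathrm{SE}.$$
The order of outcome values matters too. The same numbers arise when $Y$ is an independent fair coin, $y=0$ and $\Gamma_Y=2$.

**Example 3 (Condition (C)).** Let $U_M$ and $U_Y$ be independent fair coins. With $\oplus$ denoting addition modulo 2, set
$$A=U_M\oplus U_Y,\qquad M=U_M,\qquad Y=M\oplus U_Y .$$
No latent variable is a parent of both $M$ and $Y$. Each confounder alone is independent of $A$, so (2) holds for all $\Gamma_M,\Gamma_Y$. Since $Y_0=Y=A$, we have $\mathrm{SE}=1$. But $P(Y=1\mid m,A=0)=0$, so $\mathrm{SE}^\pm=0$ for all $\Gamma_M,\Gamma_Y$.

**Example 4 (Sharpness).** Let the observed $A$ and $M$ be independent fair coins. In both cases below, the printed and corrected formulas coincide.

- Let $Y=M$, $\Gamma_M=2$ and $\Gamma_Y=1$. The formulas give $\mathrm{DE}^+=\frac14$ and $\mathrm{IE}^+=\frac12$. By Corollary 1, the sharp values are $0$ and $\frac14$.
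- Let $Y$ be binary with $P(Y=1\mid m,A)=\frac{1+m}2$, and let $\Gamma_M=\Gamma_Y=3$. Then $g^+=(\frac23,1)$ and $p_a^+=(\frac13,\frac23)$, so $\mathrm{SE}^+=2\cdot\frac89-2\cdot\frac34=\frac5{18}$. Yet every SCM with these data has $\mathrm{SE}\le1-\frac34=\frac14$, whether or not (C) holds.

## 7 Discussion

**Applicability:** Theorem 1 covers the same variable types as the original statement. Condition (C) is automatic for deterministic predictors $f_\theta(A,Z,M)$, to which SFF apply their bounds. It is also automatic in their two main synthetic settings. It is a real restriction when both confounders act on $A$. Our sharpness results are proved for discrete $Z$ only.

**Conclusion:** The printed theorem and its sharpness claim are both false. After three corrections, the bounds follow from two conditioning identities and the inequality $(w^+-w)(\varphi-t)\ge0$.

## Supplement A: Proofs

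### A.1 Proof of Theorem 2

All probabilities are conditional on $Z=z$.

**Necessity:** Define
$$\lambda_M=\inf_m\frac{q(m)}{p_a(m)},\qquad \lambda_Y=\inf_B\frac{P(U_Y\in B)}{P(U_Y\in B\mid a)},$$
where $B$ ranges over measurable sets with positive denominator. By (2), $\lambda_W\in[\ell_W,1]$. The memberships in (4) follow as in Lemma 1. Independence of $U_M$ and $U_Y$, together with (C), gives
$$q(m)P(U_Y\in B)=P(M_a=m,\,U_Y\in B)\ \ge\ P(A=a,\,M=m,\,U_Y\in B)=\pi\,p_a(m)\,P(U_Y\in B\mid a).$$
Dividing and taking both infima yields $\lambda_M\lambda_Y\ge\pi$.

**Sufficiency:** Assume (4), and put $v_0=\lambda_Y$ and $v_1=u_Y$. Write
$$\frac{dG_m}{dP_m}=v_0(1-t_m)+v_1t_m,\qquad 0\le t_m\le1 .$$
If $v_0<1$, then $v_1>1$, and $\tau:=\int t_m\,dP_m=(1-v_0)/(v_1-v_0)\in(0,1)$ is the same for all $m$. If $v_0=1$, then $G_m=P_m$, and we take $t_m=0$ and $\tau=0$. The branch $H=1$ below is then never used.

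Generate $Z$ from $U_{\rm SE}$ with its observed law. Let $U_M$ and $U_Y$ each consist of two independent uniform variables, and let $U_A$ be uniform. In each stratum, use inverse distribution functions to generate the following.

1. From the first coordinate of $U_M$, draw $M_a\sim q$. From the second, draw $M_b\sim p_b$.
2. From the first coordinate of $U_Y$, draw a coin $H$ with $P(H=1)=v_1\tau$ and $P(H=0)=v_0(1-\tau)$.
3. From the second coordinate of $U_Y$, draw $Y_{a,m}$ with law $t_mP_m/\tau$ if $H=1$, and with law $(1-t_m)P_m/(1-\tau)$ if $H=0$. From the same coordinate, draw $Y_{b,m}$ with the observed law of $Y$ given $(m,z,b)$.
4. Using $U_A$, set $A=a$ with probability
$$\pi\cdot\frac{p_a(M_a)}{q(M_a)}\cdot\frac1{v_H}.\tag{5}$$
This is at most $\pi/(\lambda_M\lambda_Y)\le1$.

Set $M=M_A$ and $Y=Y_{A,M}$. This SCM has the form given in Sec. 3. In it, $M_a$ has law $q$, and $Y_{a,m}$ has law $v_1t_mP_m+v_0(1-t_m)P_m=G_m$. It remains to check compatibility.

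*Group $a$.* The last two factors in (5) are independent and have mean one. Hence $P(A=a)=\pi$. Given $A=a$, the variables $U_M$ and $U_Y$ remain independent, and these two factors are their densities with respect to their original laws. This gives (C) in group $a$. The reciprocals of the factors lie in $[\ell_W,u_W]$, which gives (2).

Moreover, given $A=a$, the variables $M\sim p_a$ and $H\sim\mathrm{Bernoulli}(\tau)$ are independent. So $Y$ given $(A=a,M=m)$ has law $t_mP_m+(1-t_m)P_m=P_m$, as observed.

*Group $b$.* Here $M$ and $Y$ use only the second coordinates of $U_M$ and $U_Y$. These are independent of each other and of $A$, so the observed law is reproduced. Since $M_b$ is independent of $(A,U_Y)$, condition (C) holds.

Finally, substitute $P(\cdot)=\pi P(\cdot\mid a)+(1-\pi)P(\cdot\mid b)$ into (2). It becomes
$$\Gamma_W^{-1}P(U_W\in\cdot\mid a)\le P(U_W\in\cdot\mid b)\le\Gamma_W\,P(U_W\in\cdot\mid a).$$
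This condition is symmetric in $a$ and $b$, so (2) also holds for group $b$. ∎

### A.2 Proof of Corollary 1

For (i), validity follows from (3) and $g^-\le g\le g^+$. The choice $q=p_a$, $G_m=P_m^\pm$ satisfies (4) with $\lambda_M=1$ and $\lambda_Y=\ell_Y\ge\pi$. By Theorem 2, both bounds are attained.

For (ii) and (iii), expanding the product gives
$$\ell_M\ell_Y-\pi=\frac{(1-\pi)\big[1-\pi(\Gamma_M-1)(\Gamma_Y-1)\big]}{\Gamma_M\Gamma_Y}\ge0 .$$
We may therefore take $\lambda_W=\ell_W$ in (4). Every choice of $q\in\mathcal B(p_a;\ell_M,u_M)$ and $G_m\in\mathcal B(P_m;\ell_Y,u_Y)$ is then attainable. Choosing $q=p_a^\pm$ and $G_m=P_m^\pm$ proves (ii).

For fixed $q$, the sum $\langle p_b-q,g\rangle$ is largest when $g(m)=g^+(m)$ wherever $p_b(m)\ge q(m)$, and $g(m)=g^-(m)$ elsewhere. So it suffices to consider $g=g^\sigma$. For fixed $\sigma$, Lemma 2 shows that $q=p_a^{\sigma,-}$ is optimal. Taking the supremum over $\sigma$ in each stratum proves the upper bound in (iii). The lower bound is symmetric. ∎
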